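# Random-Effects Regression: Sketching, Streaming, and the Message Passing Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We answer three questions about linear regression from compressed data: (1) what is the best accuracy that any small sketch allows? (2) what is the best accuracy after a given number of passes over the data? and (3) can extra passes replace storage of the Gram matrix? The setting is a Gaussian design with $p$ features, proportionally many datapoints, and iid coefficients from an arbitrary sub-Gaussian prior. For procedures that keep $o(p^2)$ bits, we find the exact limiting risk in the first two problems. In particular, denoised marginal regression is optimal among all one-shot additive sketches of this size. The answer to the third question is no in general. Outside a countable set of aspect ratios, improving on Bayes approximate message passing requires the product of passes and memory to be $\Omega(p^2)$, even with unlimited computation. This proves the conjectured statistical-computational gap of Bayesian linear regression for this class of algorithms, at exactly the predicted error.

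## 1 Introduction

Sketching speeds up regression by replacing the Gram matrix $X^\top X$ with a smaller summary. Liu & Dobriban (2020) computed the risk of several sketches for ridge regression in a random-effects model. Their most extreme sketch discards the Gram matrix and keeps only $X^\top Y$, which gives marginal regression. This often loses remarkably little accuracy. One would like to know whether a better sketch could lose less, and whether iterating a small sketch can recover everything that was lost.

Here we determine the limits of all such procedures, for a general distribution of the coefficients. The basic result concerns data split into many blocks, whose owners exchange $o(p^2)$ bits in any number of rounds. We show that their error is bounded below by a scalar recursion, the state evolution of approximate message passing (AMP; Donoho et al., 2009; Bayati & Montanari, 2011). Nothing is assumed about how the messages are computed.

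Second, we use this to find the optimal risk for any fixed number of rounds of sketching, and for any fixed number of streaming passes. In both cases $O(p\log p)$ bits suffice, and raising the budget to any $o(p^2)$ gains nothing.

Third, we let the number of passes grow. For Gaussian coefficients, AMP converges to the risk of optimally tuned ridge regression. For sparse or discrete coefficients, it can stop far above the Bayes risk, which was determined by Reeves & Pfister (2019) and Barbier et al. (2020). It is conjectured that no efficient algorithm does better (Krzakala et al., 2012; Zdeborová & Krzakala, 2016). We prove this for every algorithm whose number of passes times its memory is $o(p^2)$. With nearly linear memory, this allows almost $p$ passes.

Our work is closest to that of Celentano et al. (2020) and Montanari & Wu (2024). They prove that Bayes AMP is optimal among methods that alternate a *constant* number of matrix-vector products with Lipschitz maps. Celentano & Montanari (2022) give barriers for convex penalties, and Montanari & Wein (2025) compare AMP with constant-degree polynomials in rank-one matrix estimation. These results restrict the form of the computation. Ours restricts only the number of bits. Manoel et al. (2017) analyze a one-pass, mini-batch form of AMP. Our matching algorithms are routine variants of such methods, and our contribution is the lower bounds.

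There is also a large literature on learning with bounded memory (e.g., Steinhardt & Duchi, 2015; Raz, 2016; Dudeja & Hsu, 2024). For nearly noiseless Gaussian regression in one pass, Sharan et al. (2019) showed that subquadratic memory forces $\Omega(p\log\log(1/\epsilon))$ samples for very small error $\epsilon$. OpenAI (2026) obtained $\Omega(p\log(1/\epsilon))$ in the noiseless case. These are bounds on orders of magnitude. The gap studied here is a constant factor in the sample size, so it requires sharp constants.

The proof draws on several known ideas. Bounding the score of a message is standard in communication-constrained estimation (Barnes et al., 2020). We add scores through a quadratic likelihood expansion (Le Cam & Yang, 2000), and we control posterior covariances with a weak Gaussian observation (Eldan, 2020; El Alaoui & Montanari, 2022). We also need one direction of the relation between estimation error and in-sample prediction error proved by Barbier et al. (2020). Their Gaussian integration by parts is unavailable after conditioning on arbitrary messages. The main new step replaces it with a transport argument.

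Section 2 states the general lower bound. Section 3 treats sketching, and Section 4 treats streaming and the barrier. Proofs are in the Appendix.

## 2 Random-effects regression

Consider the model $Y=X\beta+\sigma\varepsilon$. The matrix $X\in\mathbb R^{n\times p}$ has iid $\mathcal N(0,1/p)$ entries, $\varepsilon\sim\mathcal N(0,I_n)$, and $\sigma>0$. The coordinates of $\beta$ are iid from a fixed sub-Gaussian law $\pi$ with variance $\alpha^2>0$. The three are independent, and $n/p\to\delta\in(0,\infty)$. After rescaling, this is the sketching model of Liu & Dobriban (2020), with $\gamma=1/\delta$. Procedures may be randomized and may know $\pi$ and $\sigma$.

The loss is $\|\hat\beta-\beta\|^2/p$, and the risk is its expectation. We say the loss is *asymptotically at least* $v$, where $v$ may depend on $p$, if
$$\mathbb P\big(\|\hat\beta-\beta\|^2/p\le v-c\big)\to0\qquad\text{for every }c>0 .$$
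The risk then obeys the same asymptotic lower bound.

For $Z\sim\mathcal N(0,1)$ independent of $\beta_1$, define
$$\operatorname{mmse}(s)=\mathbb E\operatorname{Var}\big(\beta_1\mid s\beta_1+\sqrt s\,Z\big),\qquad \Phi(v)=\operatorname{mmse}\Big(\frac{\delta}{\sigma^2+v}\Big).$$
The function $\operatorname{mmse}$ is Lipschitz and strictly decreasing. After $T$ steps, Bayes AMP has limiting risk $\Phi^T(\alpha^2)$, where $\Phi^T$ is the $T$-fold iterate. This decreases to the largest fixed point $v_{\rm AMP}$ of $\Phi$.

**Protocols.** Split the rows into $K$ blocks $D_k=(X_k,Y_k)$ of size $n_0=n/K$, and put $b=\delta/K$. If $K$ does not divide $n$, add fewer than $K$ extra rows. Player $k$ holds $D_k$. A *schedule* is a fixed sequence of nonempty sets $I_1,\dots,I_T\subset[K]$.

In round $t$, each player in $I_t$ writes a message of prescribed positive length on a shared board. The message is any measurable function of that player's block and of the previous contents $\Pi_{t-1}$ of the board. The estimator is a function of $\Pi_T$. Let $\ell$ be the total number of bits.

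Given $t$, let $t_k$ be the last round up to $t$ in which player $k$ spoke. For $\zeta\ge0$, define
$$s_t=b\sum_{k}\frac1{\sigma^2+v_{t_k-1}},\qquad v_t=\big(\operatorname{mmse}(s_t)-\zeta\big)_+ ,\qquad t\ge 0. \tag{1}$$
The sum is over the players who have spoken, so $s_0=0$.

**Theorem 1 (State evolution bounds every protocol).** *Suppose $\pi$ has bounded support. For each $\zeta>0$ there is a $K_0=K_0(\pi,\sigma,\delta,\zeta)$ with the following property. For every fixed $K\ge K_0$ and every sequence of protocols with $\ell=o(p^2)$, the loss is asymptotically at least $v_T$. The schedule and the number of rounds $T$ may depend on $p$.*

Some remarks explain the result.

1. **Meaning of the recursion.** If all other coefficients were known, a block would carry signal-to-noise ratio $b/\sigma^2$ about $\beta_j$. Short messages preserve at most about $b/(\sigma^2+v)$ of this, where $v$ is the error when the block was last read. The unexplained part of the signal acts as noise.

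2. **Structure of the proof.** Given the board, $X_k$ is close in Frobenius norm to a Gaussian matrix independent of the board. This lets us perturb the data while preserving their conditional law. The Gibbs variational principle then limits how well a player can predict its own noise, which bounds the score of its messages (Section A.3). Summing over blocks shows that each coefficient is observed through a channel no better than a Gaussian one (Section A.4).

3. **Why many rounds are allowed.** The argument bounds all the messages of a player at once. Its errors therefore do not accumulate over rounds, and each round fails with probability at most $p^{-3}$.

## 3 Sketching

**Setup.** An *additive sketch* with $M$ bits is a sum $\sum_{i\le n}f_i(x_i,y_i)$ over the datapoints. The $f_i$ are arbitrary maps into an abelian group with at most $2^M$ elements. At finite precision, examples include $X^\top Y$, primal sketches $LX$, dual sketches $XR$, selected entries of $X^\top X$, and gradients of any loss. In *iterative* sketching (e.g., Pilanci & Wainwright, 2016), the maps in each round may depend on all earlier sketches.

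**Theorem 2 (Optimal sketching).** *Fix $T\ge1$. Every estimator computed from $T$ rounds of additive sketches with $M=o(p^2)$ has loss asymptotically at least $\Phi^T(\alpha^2)$. For every $c>0$, some such estimator with $M=O(p\log p)$ has limiting risk at most $\Phi^T(\alpha^2)+c$.*

The proof is in Section A.6.

**Marginal regression.** For $T=1$ and a centered prior, the optimum is reached by denoising each coordinate of $X^\top Y$. For a Gaussian prior,
$$\Phi(\alpha^2)=\alpha^2\Big(1-\frac{\alpha^2}{\alpha^2(1+\gamma)+\gamma\sigma^2}\Big).$$
This is the risk that Liu & Dobriban (2020) found for their extreme projection. So the quadratic size of their other primal sketches is necessary for any one-shot improvement.

## 4 Streaming

**Setup.** A streaming algorithm reads the rows in order, $T$ times, and keeps at most $M$ bits between consecutive rows. Its updates may depend on the position in the stream and may take unlimited time. Its output is a function of the final memory state.

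### 4.1 A fixed number of passes

Let $v(\cdot)$ solve
$$v(x)=\operatorname{mmse}\Big(\delta\int_{(x-1)_+}^{x}\frac{dy}{\sigma^2+v(y)}\Big),\qquad x\ge0. \tag{2}$$
This Volterra equation has Lipschitz coefficients, so it has a unique continuous solution.

**Theorem 3 (Optimal streaming).** *Fix $T\ge1$. Every $T$-pass algorithm with $M=o(p^2)$ has loss asymptotically at least $v(T)$. For every $c>0$, some $T$-pass algorithm with $M=O(p\log p)$ has limiting risk at most $v(T)+c$.*

The window in (2) has length one because a new visit to a datapoint supersedes the previous visit.

### 4.2 Many passes: the message passing barrier

Put $v_*=\sup\{v\ge0:\Phi(v)>v\}$. Strict monotonicity of $\operatorname{mmse}$ gives
$$v_{\rm AMP}(\delta')\le v_*(\delta)\le v_{\rm AMP}(\delta)\qquad\text{for all }\delta'>\delta .$$
A monotone function has countably many jumps. Hence $v_*=v_{\rm AMP}$ for all but countably many $\delta$.

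**Theorem 4 (The barrier).** *Let $T$ and $M$ depend on $p$, with $TM=o(p^2)$. Every $T$-pass algorithm with $M$ bits of memory has loss asymptotically at least $v_*$. The same holds for $T$ rounds of additive sketches with $M$ bits each.*

**Sharpness.** By Theorem 2, a constant number of rounds with $O(p\log p)$ bits gets arbitrarily close to $v_{\rm AMP}$. The resource bound is also tight up to a logarithm. In one pass, $O(p^2\log p)$ bits store the sufficient statistics $X^\top X$ and $X^\top Y$ to polynomial precision.

**An example.** Let $\pi$ be uniform on $\{-1,1\}$ and let $\delta=1/5$. Since $\operatorname{mmse}(s)\ge1-s$, we have $\Phi(0.7)>0.7$. So every algorithm in Theorem 4 has loss asymptotically at least $0.7$, however small the fixed $\sigma>0$ is.

In contrast, least squares over the hypercube satisfies $\|X(\hat\beta-\beta)\|\le3\sigma\sqrt n$ with probability tending to one. Apply $\mathbb P(\chi_n^2\le n/L^2)\le(e/L^2)^{n/2}$ with $L=53$, and take a union bound over the $2^p$ vertices. This shows that its loss is at most $(160\sigma)^2$ with probability tending to one.

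**Scope.** Theorem 4 does not cover polynomial-time algorithms that store the whole dataset. The proof uses the isotropic Gaussian design and positive noise, and gives no explicit $K_0$. Correlated designs and generalized linear models are natural next cases.

## A Appendix

### A.1 Preliminaries

Through Section A.4, $\pi$ is supported in $[-B,B]$ and $b\le1$. Constants $C$ depend only on $(B,\sigma,\delta)$ unless stated otherwise. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $p\to\infty$ with $K$ fixed. By fixing the most favorable random seed, we may take protocols to be deterministic. We write $P$ for the joint law of all variables, and $P_\beta$ for the law given $\beta$.

We use four standard facts.

**(F1) Gibbs variational principle.** $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\rho)+\log\mathbb E_\rho e^f$, with equality when $d\nu\propto e^f d\rho$.

**(F2) Gaussian channels** (Guo et al., 2005; Payaró & Palomar, 2009). Let $\beta$ be a bounded random vector, $O=\sqrt\eta\,\beta+Z$ with independent $Z\sim\mathcal N(0,I)$, and $\Gamma=\operatorname{Cov}(\beta\mid O)$. Then
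$$\tfrac{d}{d\eta}I(\beta;O)=\tfrac12\mathbb E\operatorname{tr}\Gamma,\qquad \tfrac{d}{d\eta}\mathbb E\operatorname{tr}\Gamma=-\mathbb E\|\Gamma\|_F^2 .$$

**(F3) Transport** (Talagrand, 1996). Let $\mathcal G$ be the law of a matrix with iid $\mathcal N(0,1/p)$ entries. Any $X\sim\nu$ can be coupled with $X_0\sim\mathcal G$ so that $\mathbb E\|X-X_0\|_F^2\le(2/p)\,\mathrm{KL}(\nu\|\mathcal G)$. The coupling can be chosen measurably in $\nu$ (Villani, 2009, Corollary 5.22).

**(F4) Operator norms** (Davidson & Szarek, 2001). An $a\times a'$ matrix with iid $\mathcal N(0,1/p)$ entries has norm above $\sqrt{a/p}+\sqrt{a'/p}+x$ with probability at most $e^{-px^2/2}$.

**Product structure.** Given the board, let $A_k$ be the set of values of $D_k$ on which player $k$ would write its recorded messages in response to the recorded earlier boards. The board has its recorded value exactly when $D_k\in A_k$ for all $k$. Hence
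$$P_\beta(\Pi_t)=\prod_kP_\beta(A_k).$$
Given $(\beta,\Pi_t)$, the blocks are therefore independent with laws $P_\beta(\cdot\mid A_k)$. The same holds for $\Pi_{t-1}$ together with one message from round $t$. Define the *score* of player $k$ as
$$S_k=\nabla_\beta\log P_\beta(A_k)=\sigma^{-1}\mathbb E_\beta[X_k^\top\varepsilon_k\mid A_k].$$
It changes only when player $k$ speaks, and it is zero before the first such round.

**Mild changes of measure.** Call $\tilde P$ *mild* if $d\tilde P/dP\le p^{O(1)}$. Then $\mathrm{KL}(\tilde P\|P)=O(\log p)$, and exponentially unlikely events remain so. Gaussian tail bounds give two consequences under a mild law. First, $\|\varepsilon_k\|^2/n_0\to1$ in every $L^q$. Second, for large $p$, the $L^q$ norms of $\|X_k\|$ and $\|Y_k\|/\sqrt{n_0}$ are bounded by constants independent of $K$. Tildes and bars on $\mathbb E$ and $I$ indicate the law in use.

### A.2 A stable measure of error

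We need a notion of error that is smooth in $\beta$ and insensitive to a little extra information. Put $\eta=\sqrt b$ and $O=\sqrt\eta\,\beta+Z$. For $\beta\in[-B,B]^p$, define
$$\Psi_t=\Psi_t(\beta,\Pi_t)=\frac2{\eta p}\,\mathrm{KL}\big(\mathcal N(\sqrt\eta\,\beta,I)\,\big\|\,P_{O\mid\Pi_t}\big).$$

**Lemma 1.** *We have $0\le\Psi_t\le4B^2$ and $|\partial\Psi_t/\partial\beta_j|\le4B/p$. For any $\tilde P\ll P$ and any further random variable $V$,*
$$\tilde{\mathbb E}\Psi_t\le\frac1p\tilde{\mathbb E}\big\|\beta-\tilde{\mathbb E}[\beta\mid\Pi_t,V]\big\|^2+\frac2{\eta p}\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P_{\beta\mid\Pi_t,V}\,\|\,P_{\beta\mid\Pi_t}\big), \tag{3}$$
$$\tilde{\mathbb E}\Psi_t\ge\frac1p\sum_{j}\tilde{\mathbb E}\operatorname{Var}_{\tilde P}(\beta_j\mid\beta_{-j},\Pi_t)-\eta B^4 . \tag{4}$$

*Proof.* The range of $\Psi_t$ follows from convexity of relative entropy. Differentiation gives
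$$\nabla\Psi_t=\frac2p\big(\beta-\mathbb E_Z\,\mu(\sqrt\eta\,\beta+Z)\big),$$
where $\mu(o)=\mathbb E[\beta\mid\Pi_t,O=o]\in[-B,B]^p$. This gives the derivative bound.

Now generate $O$ from $\beta$ with fresh noise under $\tilde P$. Then
$$\frac{\eta p}2\,\tilde{\mathbb E}\Psi_t=\tilde I(\beta;O\mid\Pi_t,V)+\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P_{O\mid\Pi_t,V}\,\|\,P_{O\mid\Pi_t}\big).$$
Apply (F2) to the first term and data processing to the second to obtain (3).

For (4), take $V$ constant and drop the second term. By (F2), $\tilde{\mathbb E}\Psi_t$ is at least the average posterior variance of the coordinates given $(\Pi_t,O)$. Conditioning also on $\beta_{-j}$ can only reduce the $j$th expected variance. By (F2) again, removing $O_j$ from the conditioning then increases it by at most $\eta B^4$. ∎

### A.3 The score of one player

**Lemma 2.** *There is a constant $C_0=C_0(B,\sigma,\delta)$ with the following property. Fix $K$ and $a>0$. Take any sequence of protocols with $\ell=o(p^2)$, rounds $t$, and players $k\in I_t$. For large $p$, with probability at least $1-p^{-a}$, the score after round $t$ satisfies*
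$$g^\top S_k\le\sqrt{n_0}\left(\frac{\mathbb E_\beta\big[\|X_kg\|\mid A_k\big]}{\sqrt{\sigma^2+\Psi_{t-1}}}+C_0b^{1/8}\right)\quad\text{for all unit vectors }g. \tag{5}$$

*Proof.* We drop the subscript $k$ from $D,X,Y,\varepsilon,S$. Let $F_0$ consist of $\Pi_{t-1}$ and the new message of player $k$. It is a function of $(D,\Pi_{t-1})$.

Suppose (5) fails with probability above $p^{-a}$ along a subsequence. Divide the range of $\Psi_{t-1}$ into intervals of length $1/p$. Then for some $v=v(p)\ge0$, the event
$$\Omega=\{(5)\text{ fails},\ \Psi_{t-1}\in[v,v+1/p]\}$$
has probability at least $p^{-a-2}$. This event is determined by $(\beta,F_0)$. On $\Omega$, choose a violating vector $g=g(\beta,F_0)$ from a countable dense set of unit vectors.

Let $\tilde P=P(\cdot\mid\Omega)$. It is mild, and it leaves the law of $D$ given $(\beta,F_0)$ unchanged. We will show that (5) holds for $g$ in $\tilde P$-expectation, which is a contradiction.

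**Step 1: one block carries little information.** Let $P^0$ be the law in which the responses of this block are replaced by pure noise $\sigma\varepsilon$. By the product structure, $\beta$ and $D$ are independent given $\Pi_{t-1}$ under $P^0$. Also, $\log(dP/dP^0)\le\|Y\|^2/(2\sigma^2)$. Hence
$$\tilde I(\beta;D\mid\Pi_{t-1})\le\mathrm{KL}(\tilde P\|P^0)\le O(\log p)+\tilde{\mathbb E}\|Y\|^2/(2\sigma^2)\le Cn_0 .$$

Introduce $O'=\sqrt{\eta'}\,\beta+Z'$ with fresh standard Gaussian noise. Put $F=(F_0,O')$ and
$$m=\tilde{\mathbb E}[\beta\mid D,F],\qquad e=\beta-m,\qquad r=Y-Xm,\qquad\Gamma=\tilde{\mathbb E}[ee^\top\mid D,F].$$
By integrating the second identity in (F2), we can choose $\eta'\in[0,b]$ with
$$\tilde{\mathbb E}\|\Gamma\|_F^2\le B^2p/b=O(p). \tag{6}$$
The observation $O'$ adds at most $bB^2p/2$ to the information. Also, $\tilde{\mathbb E}\,\mathrm{KL}(\tilde P_{\beta\mid\Pi_{t-1}}\|P_{\beta\mid\Pi_{t-1}})=O(\log p)$. Therefore
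$$\tilde I(\beta;D,O'\mid\Pi_{t-1})\le\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P_{\beta\mid D,F}\,\|\,P_{\beta\mid\Pi_{t-1}}\big)\le Cn_0. \tag{7}$$

The posterior has the form
$$\tilde P(d\beta\mid D,F)\propto\rho_F(d\beta)\,e^{-\|Y-X\beta\|^2/(2\sigma^2)}. \tag{8}$$
Here $\rho_F$ is a probability measure determined by $F$ alone. It collects the prior, the factors $P_\beta(A_l)$ for $l\ne k$, the indicator of $\Omega$, and the likelihood of $O'$.

Put $W=\|Xe\|^2/n_0$ and $N=\|e\|^2/p\le4B^2$. We have $\sigma\varepsilon=r-Xe$ and $r=\sigma\tilde{\mathbb E}[\varepsilon\mid D,F]$. By (6),
$$\tilde{\mathbb E}(r^\top Xe)^2\le\tilde{\mathbb E}\big[\|\Gamma\|_F\|X^\top r\|^2\big]=O(p^{3/2}).$$
Expanding $\|r-Xe\|^2$ thus gives
$$W=\sigma^2-\|r\|^2/n_0+o(1)\quad\text{in }L^1(\tilde P). \tag{9}$$

**Step 2: transport to a fresh Gaussian matrix.** Let $E$ be any event determined by $(D,F)$ with $\tilde P(E)\ge b^{1/4}$. Put $\bar P=\tilde P(\cdot\mid E)$. This law is mild and has the same posterior (8). It also satisfies (9) and $\bar{\mathbb E}\|\Gamma\|_F^2=O(p)$.

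Let $[m]$ be $m$ rounded to a grid of mesh $p^{-1/2}$, so that $\|m-[m]\|\le1$. Put $F'=(F,[m])$. Under $P$, the matrix $X$ has law $\mathcal G$ and is independent of $O'$. The pair $(F_0,[m])$ has entropy at most $\ell+O(p\log p)$. Hence
$$\bar{\mathbb E}\,\mathrm{KL}(\bar P_{X\mid F'}\|\mathcal G)\le\ell+O(p\log p)=o(p^2).$$
By (F3), we can draw a matrix $X_0\sim\mathcal G$, independent of $F'$, with
$$\bar{\mathbb E}\|X-X_0\|_F^2=o(p).$$
We draw it from $(D,F')$ using fresh randomness.

We will use the following consequence of (6). Let $U$ be a matrix that is conditionally independent of $\beta$ given $(D,F)$. Suppose $\|U\|$ is bounded in every $L^q$ and $\bar{\mathbb E}\|U\|_F^2=o(p)$. Then
$$\bar{\mathbb E}\|Ue\|^2=\bar{\mathbb E}\operatorname{tr}(U^\top U\Gamma)\le\big(\bar{\mathbb E}\|U\|^2\|U\|_F^2\big)^{1/2}\big(\bar{\mathbb E}\|\Gamma\|_F^2\big)^{1/2}=o(p). \tag{10}$$
The last step follows by truncating $\|U\|$ and using $\|U\|_F^2\le p\|U\|^2$.

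**Step 3: perturbing the data.** Put $\bar v=\bar{\mathbb E}N$ and $\bar w=\bar{\mathbb E}W$. We claim that
$$\bar v\le\bar{\mathbb E}\big[W(1+N/\sigma^2)\big]+o(1). \tag{11}$$

Fix $\tau\in(0,1)$ and take a fresh $G\sim\mathcal G$. Define
$$X_\tau=\sqrt{1-\tau}\,X_0+\sqrt\tau\,G,\qquad G'=\sqrt\tau\,X_0-\sqrt{1-\tau}\,G .$$
Both have law $\mathcal G$, and $X_\tau,G',F'$ are independent.

Draw $D'=(X',Y')$ from the conditional law of $D$ given $(X_0,F')$, evaluated at $(X_\tau,F')$. Then $(D',X_\tau,F')$ has the same law as $(D,X_0,F')$. Given $F'$, we have a Markov chain
$$\beta\to D\to X_0\to X_\tau\to D'.$$

*Upper bound on the information lost.* By (F1), the posterior (8) minimizes
$$\nu\mapsto\mathrm{KL}(\nu\|\rho_F)+\int\frac{\|Y-X\beta\|^2}{2\sigma^2}\,\nu(d\beta).$$
The expected minimum is the same for $D'$ as for $D$. In the problem for $D'$, use the law of $\beta$ given $(D',F')$ as a competitor. The term $\bar{\mathbb E}\,\mathrm{KL}(\bar P_{\beta\mid F'}\|\rho_F)$ occurs on both sides and cancels, leaving
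$$\bar I(\beta;D\mid F')-\bar I(\beta;D'\mid F')\le\frac{\bar{\mathbb E}\|Y'-X'\beta\|^2-\bar{\mathbb E}\|Y-X\beta\|^2}{2\sigma^2}.$$
By data processing, the left side is at least
$$\bar I(\beta;X_0\mid F')-\bar I(\beta;X_\tau\mid F')=\bar I(\beta;G'\mid X_\tau,F').$$

To evaluate the right side, let $m'$ be the function $m$ evaluated at $(D',F)$. Then $[m']=[m]$, so $\|m'-m\|\le2$. Moreover, $Y'-X'm'$ has the law of $r$, and $e$ is centered given $(D,D',F)$. Apply (10) to $X'-X_\tau$ and to $X-X_0$. This gives
$$\bar{\mathbb E}\|Y'-X'\beta\|^2=\bar{\mathbb E}\|Y'-X'm\|^2+\bar{\mathbb E}\|X'e\|^2=\bar{\mathbb E}\|r\|^2+n_0\big((1-\tau)\bar w+\tau\bar v\big)+o(p).$$
Since $\bar{\mathbb E}\|Y-X\beta\|^2=\bar{\mathbb E}\|r\|^2+n_0\bar w$, we obtain
$$\bar I(\beta;G'\mid X_\tau,F')\le\frac{\tau n_0(\bar v-\bar w)}{2\sigma^2}+o(p). \tag{12}$$

*Lower bound on the information lost.* Put $\hat e=\beta-[m]$ and $\Theta=-\sqrt\tau\,\sigma^{-2}X_\tau\hat e\hat e^\top$. The matrix $\Theta$ is a function of $(\beta,X_\tau,F')$. Apply (F1) to the conditional law of $G'$ given these variables, with reference law $\mathcal G$:
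$$\bar I(\beta;G'\mid X_\tau,F')\ge\bar{\mathbb E}\langle\Theta,G'\rangle-\bar{\mathbb E}\|\Theta\|_F^2/(2p).$$
The matrix $G$ is independent of $(X_0,\hat e)$, and $\|\hat e-e\|\le1$. Integrating over $G$ and using (10) gives
$$\bar{\mathbb E}\langle\Theta,G'\rangle=\frac{\tau\sqrt{1-\tau}}{\sigma^2}\,n_0(\bar v-\bar w)+o(p),$$
$$\frac{\bar{\mathbb E}\|\Theta\|_F^2}{2p}\le\frac{\tau n_0}{2\sigma^4}\big(\bar{\mathbb E}[WN]+16B^4\tau\big)+o(p).$$

Combine these with (12) and divide by $\tau n_0/(2\sigma^2)$:
$$(2\sqrt{1-\tau}-1)(\bar v-\bar w)\le\sigma^{-2}\big(\bar{\mathbb E}[WN]+16B^4\tau\big)+o(1).$$
Letting $p\to\infty$ and then $\tau\to0$ proves (11).

**Step 4: the predictable part of the noise.** Take
$$E=\Big\{\frac{\|r\|^2}{n_0}>\frac{\sigma^4}{\sigma^2+v}+b^{1/4}\Big\}.$$
We show that $\tilde P(E)\le Cb^{1/4}$ for large $p$. We may assume $\tilde P(E)\ge b^{1/4}$, so that Steps 2 and 3 apply.

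Write $\kappa(x)=\sigma^2x/(\sigma^2+x)$, which is increasing and 1-Lipschitz. By (9), under $\bar P$ we have $W\le\kappa(v)-b^{1/4}$ up to an error that vanishes in $L^1$. Then (11) gives $\kappa(\bar v)\le\kappa(v)-b^{1/4}+o(1)$, and so
$$\bar v\le v-b^{1/4}+o(1).$$

Now apply (3) at time $t-1$, under $\bar P$, with $V=(D,O')$. By (7) and nonnegativity of relative entropy,
$$v\le\bar v+\frac{2}{\eta p}\cdot\frac{Cn_0}{\tilde P(E)}\le\bar v+\frac{C\sqrt b}{\tilde P(E)} .$$
The last two displays give $\tilde P(E)\le Cb^{1/4}$.

Splitting according to $E$ and using Cauchy–Schwarz on $E$, we conclude that
$$\tilde{\mathbb E}\big[\|Xg\|\,\|r\|\big]\le\sqrt{n_0}\Big(\frac{\sigma^2\,\tilde{\mathbb E}\|Xg\|}{\sqrt{\sigma^2+v}}+Cb^{1/8}\Big). \tag{13}$$

**Step 5: the unpredictable part of the noise.** Apply Step 2 with $E$ equal to the whole space. By (10) with $U=X^\top X-X_0^\top X_0$,
$$\tilde{\mathbb E}\langle Xg,Xe\rangle=\tilde{\mathbb E}\langle X_0g,X_0e\rangle+o(\sqrt p).$$
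Since $X_0$ is independent of $F'$, (7) gives
$$\tilde I(X_0;\beta,F')=\tilde I(X_0;\beta\mid F')\le\tilde I(D;\beta\mid F')\le\tilde I(\beta;D,O'\mid\Pi_{t-1})\le Cn_0 .$$
For a fixed unit vector $g$, the variable $p\|X_0g\|^2$ is $\chi^2_{n_0}$, and $\mathbb E e^{\chi^2_{n_0}/4}=2^{n_0/2}$. Our $g$ is a function of $(\beta,F')$, so (F1) yields $\tilde{\mathbb E}\|X_0g\|^2\le Cb$. By (9) and (10), $\tilde{\mathbb E}\|X_0e\|^2\le Cn_0$. Hence
$$\big|\tilde{\mathbb E}\langle Xg,Xe\rangle\big|\le C\sqrt{bn_0}. \tag{14}$$

Finally,
$$\tilde{\mathbb E}\,g^\top S=\sigma^{-1}\tilde{\mathbb E}\langle Xg,\varepsilon\rangle=\sigma^{-2}\tilde{\mathbb E}\langle Xg,r-Xe\rangle .$$
Insert (13) and (14), and recall that $|\Psi_{t-1}-v|\le1/p$ on $\Omega$. For a large enough constant $C_0$, this contradicts the choice of $g$. ∎

### A.4 Proof of Theorem 1

For $0\le t\le T$, let
$$\Omega_t=\{\Psi_u\ge v_u\text{ for all }u<t,\ \ \Psi_t<v_t\}.$$
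We will prove that, for all sufficiently large $K$,
$$\max_tP(\Omega_t)\le p^{-3}\quad\text{for large }p. \tag{15}$$

This suffices. Since $T\le\ell=o(p^2)$, a union bound gives $\Psi_T\ge v_T$ with probability tending to one. Suppose the loss were at most $v_T-c$ with probability bounded away from zero. Condition on that event and apply (3) with constant $V$. This gives $\tilde{\mathbb E}\Psi_T\le v_T-c+o(1)$, a contradiction.

Suppose, then, that (15) fails for arbitrarily large $K$. For each such $K$, take a sequence of protocols and rounds $t=t(p)$ with $P(\Omega_t)>p^{-3}$. Since $\Psi_t\ge0$, we must have $v_t=\operatorname{mmse}(s_t)-\zeta>0$. Write $\Pi=\Pi_t$.

**Step 1: smooth conditioning.** Define
$$\Lambda=\max\Big\{0,\ \Psi_t-v_t,\ \max_{u<t}(v_u-\Psi_u)\Big\},\qquad d\tilde P\propto e^{-\sqrt p\,\Lambda}\,dP .$$
Since $\Lambda=0$ on $\Omega_t$, we have $d\tilde P/dP\le p^3$. Consequently $\tilde P(\Lambda>p^{-1/4})\to0$, and
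$$\tilde{\mathbb E}\Psi_t\le\operatorname{mmse}(s_t)-\zeta+o(1). \tag{16}$$
The law of the data given $(\beta,\Pi)$ is unchanged, and we denote expectation under it by $\mathbb E_*$. By Lemma 1, changing one coordinate of $\beta$ within $[-B,B]$ changes $\sqrt p\,\Lambda$ by at most $8B^2/\sqrt p$.

**Step 2: the information is spread over the coordinates.** Put $H_j=\sum_kS_{kj}^2$. For $J\subset[p]$, let $X_{k,J}$ consist of the columns of $X_k$ in $J$. Define
$$\omega_{k,J}=\Big(\|X_{k,J}\|-\sqrt{|J|/p}-\sqrt{n_0/p}\Big)_+,\qquad\omega^2=\max_J\sum_k\omega_{k,J}^2 .$$
By (F4) and independence of the matrices $X_k$, we have $\mathbb Ee^{p\omega^2/4}\le2^{p+K}$. Jensen's inequality then gives $\tilde{\mathbb E}\omega^2\le C$.

Apply Lemma 2 with $a=4$ at the last round $t_k$ of each player who has spoken. With $\tilde P$-probability tending to one, all these bounds hold, and $\Psi_{t_k-1}\ge v_{t_k-1}-p^{-1/4}$.

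On this event, choose $g$ in (5) proportional to the restriction of $S_k$ to $J$. Then $\|X_kg\|\le\|X_{k,J}\|$. Minkowski's inequality over $k$ and the definition (1) give, simultaneously for all $J$,
$$\Big(\frac1p\sum_{j\in J}H_j\Big)^{1/2}\le\sqrt{\frac{s_t|J|}p}+C\sqrt b\,(1+\mathbb E_*\omega)+Cb^{1/8}+o(1).$$
Take $J=\{j:H_j>s_t\}$ and square. For an independent uniform index $j\in[p]$, we obtain
$$(H_j-s_t)_+=o_P(1). \tag{17}$$
Here and below, $o_P(1)$ denotes convergence to zero in $\tilde P$-probability as $p\to\infty$ and then $K\to\infty$.

**Step 3: the likelihood of one coordinate.** Let $x_{kj}$ be column $j$ of $X_k$, and put
$$\xi_k=x_{kj}^\top\varepsilon_k/\sigma,\qquad q_k=\|x_{kj}\|^2/\sigma^2,\qquad L_k(z)=e^{z\xi_k-z^2q_k/2}.$$
Thus $\mathbb E_*\xi_k=S_{kj}$. Write $S=\sum_kS_{kj}$ and $H=H_j$.

As $p\to\infty$, the $\tilde P$-law of $(\beta_j,(\xi_k,q_k)_k)$ has the following limit:
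$$\beta_j\sim\pi,\qquad\xi_k\sim\mathcal N(0,b/\sigma^2),\qquad q_k=b/\sigma^2,\qquad\text{all independent}. \tag{18}$$
The convergence holds for expectations of all continuous functions of at most exponential growth. To see this, condition on $\varepsilon$ under $P$, so that the $p$ columns are iid. The average of such a function over $j$ is within $O(p^{-1/2})$ of its conditional mean in every $L^q(P)$. Since $d\tilde P/dP\le p^3$, the difference vanishes in $L^1(\tilde P)$. The conditional mean converges because each $\|\varepsilon_k\|^2/n_0$ concentrates exponentially at one.

Let $z$ range over a bounded subset of $\mathbb C$, on which the constants may now depend. Put
$$R_k=(|\xi_k|+\sqrt{q_k})^3e^{C(|\xi_k|+q_k)}.$$
Taylor expansion gives
$$\big|L_k(z)-1-z\xi_k-\tfrac{z^2}2(\xi_k^2-q_k)\big|\le CR_k .$$
Let $y_k=\mathbb E_*L_k(z)-1$. By Hölder's inequality, both $|y_k|^3$ and $|y_k^2-z^2S_{kj}^2|$ are at most $C\,\mathbb E_*R_k$. By (18),
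$$\limsup_p\ \tilde{\mathbb E}\Big[\sum_kR_k+\Big|\sum_k(\xi_k^2-q_k)\Big|\Big]\le C\sqrt b .$$
Expand $\log(1+y_k)$ to second order, and use the conditional independence of the blocks. Uniformly in $z$, this gives
$$\mathbb E_*\prod_kL_k(z)=\prod_k(1+y_k)=\exp\big(zS-z^2H/2+o_P(1)\big). \tag{19}$$
For real $z$, the left side is the likelihood ratio of the board when $\beta_j$ is replaced by $\beta_j+z$.

Put $h=S+H\beta_j$ and $\pi_{h,H}(dx)\propto e^{hx-Hx^2/2}\pi(dx)$. By (19) and the smoothness in Step 1,
$$\big\|\tilde P_{\beta_j\mid j,\beta_{-j},\Pi}-\pi_{h,H}\big\|_{\rm TV}=o_P(1). \tag{20}$$
Moreover, $(h,H)$ is within $o_P(1)$ of a function of $(j,\beta_{-j},\Pi)$. Indeed, by (19) it can be read off from the log-likelihood of the board at $\beta_j=-B,0,B$.

**Step 4: comparison with a Gaussian channel.** By (17) and (18), the triple $(\beta_j,S,H)$ is tight. Also $s_t\le\delta/\sigma^2$. Pass to a diagonal subsequence along which $K\to\infty$, $s_t\to s$, and the triple converges in law. Denote the limit by $(\beta_0,S,H)$, and again put $h=S+H\beta_0$.

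The limit has three properties.

1. $0\le H\le s$, by (17).
2. The law of $\beta_0$ given $(h,H)$ is $\pi_{h,H}$. This follows from (20) and the approximate measurability of $(h,H)$.
3. For real $u$ and bounded continuous $\psi$,
$$\mathbb E\big[\psi(\beta_0)\,e^{iuS+u^2H/2}\big]=\int\psi\,d\pi .$$
To see this, take $z=iu$ in (19), multiply by $\psi(\beta_j)$, and take expectations. By (18), the left side of (19) is bounded in $L^2$, and the resulting expectation tends to $\int\psi\,d\pi$.

Take a fresh $Z\sim\mathcal N(0,1)$ and put $S'=S+\sqrt{s-H}\,Z$. Property 3 gives
$$\mathbb E[\psi(\beta_0)e^{iuS'}]=e^{-su^2/2}\int\psi\,d\pi .$$
So $S'\sim\mathcal N(0,s)$ is independent of $\beta_0$. Now consider
$$h'=s\beta_0+S'=h+(s-H)\beta_0+\sqrt{s-H}\,Z .$$
By property 2 and Bayes' rule, the law of $\beta_0$ given $(h,H,h')$ is $\pi_{h',s}$. Therefore
$$\mathbb E\operatorname{Var}(\pi_{h,H})\ge\mathbb E\operatorname{Var}(\pi_{h',s})=\operatorname{mmse}(s).$$

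By (4), (20) and $\eta\to0$, it follows that $\liminf\tilde{\mathbb E}\Psi_t\ge\operatorname{mmse}(s)$. This contradicts (16), and so proves (15). ∎

### A.5 A matching algorithm

Let $\pi$ be sub-Gaussian, and fix $K$ and a finite schedule. We use the state evolution theorem of Bayati & Montanari (2011), in the form that allows row labels and dependence on past iterates (Javanmard & Montanari, 2013; Celentano et al., 2020).

The case we need concerns iterations
$$a^t=Xm^t-d_tu^t,\qquad h^t=X^\top u^t-\sum_{t'<t}c_{tt'}m^{t'},\qquad m^t=\varphi_t(h^t),$$
started from $u^0=0$ and a constant vector $m^0$. Here $\varphi_t$ is Lipschitz and acts coordinatewise. The entry $u_i^t$ is linear in $(Y_i,a_i^0,\dots,a_i^{t-1})$, with coefficients depending only on the block of row $i$. The constants are $c_{tt'}=\lim p^{-1}\sum_i\partial u_i^t/\partial a_i^{t'}$ and $d_t=\mathbb E\varphi_t'$, the latter taken under the limiting law of $h^t$.

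The theorem states that the following empirical laws converge in probability, together with their second moments.

- In each block, the law of $((X\beta)_i,a_i^0,\dots,a_i^t)$ tends to a centered Gaussian law, independent of $\varepsilon_i$. Its covariance is the limit of $p^{-1}$ times the Gram matrix of $(\beta,m^0,\dots,m^t)$.
- The law of $(\beta_j,h_j^t)$ tends to that of $(\beta_1,\mu_t\beta_1+\sqrt{\nu_t}\,Z)$. Here $\mu_t=\lim p^{-1}\sum_i\partial u_i^t/\partial Y_i$ and $\nu_t=\lim\|u^t\|^2/p$.

Let $m^0$ be the prior mean, and let $\hat v_t$ be the limiting loss of $m^t$. Choose
$$u_k^t=\frac{Y_k-a_k^{t-1}}{\sigma^2+\hat v_{t-1}}\quad(k\in I_t),\qquad u_k^t=u_k^{t-1}\quad(k\notin I_t).$$
The entries of $Y_k-a_k^{t-1}$ have limiting variance $\sigma^2+\hat v_{t-1}$. Hence
$$\mu_t=\nu_t=b\sum_k\frac1{\sigma^2+\hat v_{t_k-1}} .$$
Bounded Lipschitz functions are dense in $L^2$. So for any $\zeta>0$ we can choose such a $\varphi_t$ with $\hat v_t\le\operatorname{mmse}(\mu_t)+\zeta$. This is (1) with an error of at most $\zeta$ in the opposite direction. Since $\varphi_t$ is bounded, the risk also converges to $\hat v_t$.

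Updating $X^\top u^t$ needs one read of the rows of the active blocks. A streaming implementation stores $u^t$, $X^\top u^t$, and at most $K+1$ vectors $m^{t'}$.

If $I_t=[K]$ for all $t$, then $u_i^t$ is a function of row $i$ and the earlier vectors $X^\top u^{t'}$. So $X^\top u^t=\sum_ix_iu_i^t$ is an additive sketch.

There are finitely many Lipschitz steps, and $\|X\|=O(1)$ with probability tending to one. Rounding all numbers to $O(\log p)$ bits therefore leaves the limiting risk unchanged.

### A.6 Proofs of Theorems 2, 3 and 4

We first prove the lower bounds for bounded $\pi$. The upper bounds need no such restriction.

**Theorem 2.** Each player writes its own partial sum of each sketch. This is a protocol with $I_t=[K]$ and $\ell=KTM=o(p^2)$. Recursion (1) becomes $v_0=(\alpha^2-\zeta)_+$ and $v_t=(\Phi(v_{t-1})-\zeta)_+$. Apply Theorem 1 and let $\zeta\to0$. Section A.5 gives the matching estimator.

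**Theorem 3.** Take the blocks to consist of consecutive rows. Each player runs the algorithm on its block and writes the memory state on the board. This gives $KT$ rounds in cyclic order, with $\ell=KTM$ and
$$s_t=\frac\delta K\sum_{u=(t-K)_+}^{t-1}\frac1{\sigma^2+v_u}.$$
This is a Riemann sum for (2), whose solution is Lipschitz. The discrete Grönwall inequality gives
$$\max_{t\le KT}|v_t-v(t/K)|\le C_T(\zeta+1/K).$$
Apply Theorem 1, and let $K\to\infty$ and then $\zeta\to0$. The same estimate holds for $\hat v_t$ in Section A.5, which gives the matching algorithm.

**Theorem 4.** Both reductions above give $\ell=KTM=o(p^2)$ for fixed $K$, even when $T$ grows. Take any $v$ with $\Phi(v)>v$, and let $0<\zeta<\Phi(v)-v$. If $v_u\ge v$ for all $u<t$, then $s_t\le\delta/(\sigma^2+v)$. Hence
$$v_t\ge\Phi(v)-\zeta\ge v .$$
By induction, this holds in every round of every schedule. Theorem 1 shows that the loss is asymptotically at least $v$. Let $v$ approach $v_*$.

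**Unbounded priors.** Let $\pi_B$ be $\pi$ conditioned on $[-B,B]$, and take $\lambda<\pi([-B,B])$. With probability tending to one, at least $p'=\lfloor\lambda p\rfloor$ coefficients lie in $[-B,B]$. Reveal the set $J$ of the first $p'$ such indices, together with $\beta_{J^c}$. Conditionally, $\beta_J$ is iid from $\pi_B$.

The data $\sqrt{p/p'}\,(X_J,\ Y-X_{J^c}\beta_{J^c})$ follow our model in dimension $p'$, with noise variance at least $\sigma^2$. Thus a row of the original model can be generated from a row of the model with parameters $(\pi_B,\sigma,\delta/\lambda)$. One adds independent noise, rescales, and appends independent columns along with their contribution to the response. This acts row by row, so it preserves both classes of algorithms.

The original loss is therefore asymptotically at least $\lambda$ times the lower bound for $(\pi_B,\sigma,\delta/\lambda)$. Finally,
$$\pi([-B,B])\operatorname{mmse}_{\pi_B}(s)\le\operatorname{mmse}_\pi(s)\le\operatorname{mmse}_{\pi_B}(s)+4\,\mathbb E\big[\beta_1^2;\,|\beta_1|>B\big].$$
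The first inequality follows by revealing whether $|\beta_1|\le B$. The second follows by using the posterior mean for $\pi_B$ as an estimator.

So $\operatorname{mmse}_{\pi_B}\to\operatorname{mmse}_\pi$ uniformly. As $B\to\infty$ and $\lambda\to1$, the bounds $\Phi^T(\alpha^2)$ and $v(T)$ converge to their values for $\pi$. Each strict inequality $\Phi(v)>v$ also eventually holds for the truncated model. This completes the proofs. ∎
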